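# POLYNOMIAL MULTIPLIERS OF FINITE DEGREE CLOSE THE DUALITY GAP AT NONDEGENERATE GLOBAL MINIMA IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dual method is analyzed for nonconvex control problems with smooth data and bounded constraint sets. The multiplier for the differential equation is a polynomial in the state, and the other constraints remain explicit. If the global minimum is isolated and satisfies strong second-order sufficient conditions, then one finite degree closes the duality gap, and quadratic elements in time give lower bounds with error $O(h^2)$. No condition is placed on the order, rank or contact set of the state constraints. The hypotheses hold generically for control-affine systems with box constraints on the control, a cost strongly convex in the control, and no active state constraints. An example shows that quadratic growth cannot replace the second-order conditions.

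**Key words.** duality gap, finite elements, global optimality, state constraints, optimal control

**TABLE OF CONTENTS**

1. Introduction
2. The method
3. Regularity
4. Removing the constraints
5. Fundamental inequalities
6. Error estimates
7. Generic problems
8. A gap at every degree

Appendix. Quadratic forms

## 1. Introduction.

A lower bound for the cost of a control problem is obtained by attaching a multiplier to the differential equation and minimizing the Lagrangian separately at each instant. Hager and Ianculescu [8] analyze finite element approximations to this scheme for linear dynamics and uniformly convex cost. They remark that the scheme is also defined for nonlinear systems, where a duality gap can defeat it. Their multiplier amounts to a function that is linear in the state. Here it is a polynomial of degree $d$ in the state, and four questions are studied:

(1) Whether some finite $d$ closes the gap.
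(2) The error due to discretization in time.
(3) Whether the hypotheses are typically satisfied.
(4) What can prevent exactness at every degree.

The main result, Theorem 2.1, concerns smooth problems with bounded constraint sets whose global minimum is isolated and satisfies strong second-order conditions. For such a problem a finite degree suffices. With this degree fixed, a concave maximization with a fixed number of unknowns per mesh interval bounds the global minimum from below with error $O(h^2)$. The associated primal problem gives the state and control with error $O(h)$. Nothing is assumed about the value function or about the regularity of the measure attached to the state constraints.

Multipliers that are nonlinear in the state go back to Carathéodory and Krotov; see [11]. Vinter [19] shows that the supremum over smooth multipliers is the relaxed optimal cost. Lasserre, Henrion, Prieur and Trélat [12] use polynomials and prove convergence as the degree tends to infinity, and rates in the degree appear in [10], [18] under regularity hypotheses. For polynomial optimization in finite dimensions, Nie [15] proves finite convergence of Lasserre's hierarchy under generic optimality conditions. Theorems 2.1 and 7.1 are counterparts for the degree in the state. We know of no earlier result of this kind for control problems.

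Several ingredients of the proof are borrowed. Quadratic multipliers built from a Riccati equation certify local optimality in [20], [14], [13], and our local Theorem 2.2 is close to that work. The passage from local to global growth in § 4 follows Rockafellar's theory of augmented Lagrangians [16]. The gluing in § 5 is in the spirit of Bernard's construction [2] of smooth critical subsolutions for Tonelli Hamiltonians with hyperbolic Aubry set. The changes of time in § 3 come from the regularity theory of variational problems; see [1], [17].

The results have limits. We give no bound for $d$. Evaluating the dual functional requires a global minimization in the state and control at each instant, and sums-of-squares certificates for this step are not treated. The hypotheses force the optimal control to be continuous, so bang-bang switches are excluded.

## 2. The method.

Let $\mathcal T=[0,1]$. The control problem is

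$$
\text{(P)}\qquad
\begin{aligned}
&\text{minimize}\quad C(y,v)=e(y(1))+\int_{\mathcal T}f(y(t),v(t),t)\,dt\\
&\text{subject to}\quad y'=F(y,v,t),\quad y(0)=a,\quad v(t)\in U,\quad y(t)\in X(t),\quad y(1)\in X_1,
\end{aligned}
$$

where

$$U=\{v\in R^m:Q(v)\le0\},\quad X(t)=\{y\in R^n:K(y,t)\le0\},\quad X_1=\{y\in R^n:k(y)\le0\}.$$

All data are infinitely differentiable, $U$ is bounded, and $X(t)$ is bounded uniformly in $t$. The components of $K(\cdot,1)$ are included among those of $k$. A terminal equality is written as two inequalities.

Let $\mathcal P_d$ be the polynomials on $R^n$ of degree at most $d$, with any norm $\|\cdot\|$. A *multiplier of degree $d$* is a Lipschitz map $\varphi:\mathcal T\to\mathcal P_d$. Define

$$R_\varphi(t,y,v)=f(y,v,t)+\varphi_t(t,y)+\nabla\varphi(t,y)\cdot F(y,v,t).$$

For each feasible pair, the chain rule gives

$$C(y,v)=\varphi(0,a)+e(y(1))-\varphi(1,y(1))+\int_{\mathcal T}R_\varphi(t,y(t),v(t))\,dt.\tag{2.1}$$

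Hence the *dual functional*

$$L(\varphi)=\varphi(0,a)+\min_{X_1}\{e-\varphi(1,\cdot)\}+\int_{\mathcal T}\min_{X(t)\times U}R_\varphi(t,\cdot,\cdot)\,dt$$

is concave and never exceeds the optimal cost. The choice $\varphi=-p(t)\cdot y$ gives the functional of [8, § 8].

Given a mesh $0=t_0<\dots<t_N=1$ with largest spacing $h$, let $\mathcal S_h^d$ be the multipliers of degree $d$ that are quadratic in $t$ on each mesh interval. The dual approximation is

$$(\mathrm D_h)\qquad\text{maximize } L(\varphi)\quad\text{subject to }\varphi\in\mathcal S_h^d.$$

It is the Lagrange dual of the following problem, whose unknowns are a measurable family of probability measures $\pi_t$ on $X(t)\times U$ and a probability measure $\pi^1$ on $X_1$:

$$
(\mathrm P_h)\qquad
\begin{aligned}
&\text{minimize}\quad \int e\,d\pi^1+\iint f\,d\pi_t\,dt\\
&\text{subject to}\quad \varphi(0,a)+\iint(\varphi_t+\nabla\varphi\cdot F)\,d\pi_t\,dt=\int\varphi(1,\cdot)\,d\pi^1\quad\forall\varphi\in\mathcal S_h^d.
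\end{aligned}
$$

Now fix a feasible pair $z=(x,u)$ and put $V=C(z)$. The first hypothesis is global.

ISOLATION ASSUMPTION. *Let $(y_j,v_j)$ satisfy the differential equation, the initial condition and the control constraint. If the violations of the state and terminal constraints tend to zero uniformly and $\limsup C(y_j,v_j)\le V$, then $y_j\to x$ uniformly.*

Suppose that $F$ is affine in $v$, $f$ is convex in $v$, and $U$ is convex. By the standard closure theorem [6], the assumption then holds whenever $z$ is the only solution of (P).

The second hypothesis is local. Let $H(y,v,p,t)=f+p\cdot F$, and set

$$G(t)=\nabla_yK(x(t),t),\qquad s(t)=-K(x(t),t).$$

Symbols such as $H(t)$, $H_x$ and $F_u$ denote values along $(z,p)$. We consider the normal optimality system

$$
\begin{gathered}
dp=-H_x\,dt-G^Td\nu,\qquad p(1)=\nabla(e+\lambda\cdot k)(x(1)),\qquad H_u+\nabla Q(u)^T\mu=0,\\
s\cdot d\nu=0,\qquad\lambda\cdot k(x(1))=0,\qquad\mu\cdot Q(u)=0.
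\end{gathered}\tag{2.2}
$$

Here $\lambda\ge0$, $\mu\ge0$ is essentially bounded, and $\nu\ge0$ is a finite vector measure on $(0,1)$ whose components sum to $|\nu|$. The costate $p$ has bounded variation, is right continuous on $[0,1)$, and is left continuous at $1$.

For $w\in\mathcal L^2$, let $\xi$ solve $\xi'=F_x\xi+F_uw$, $\xi(0)=0$, and define

$$\Omega(w)=\nabla^2(e+\lambda\cdot k)[\xi(1)]^2+\int\nabla^2(H+\mu\cdot Q)[\xi,w]^2\,dt+\sum_i\int\nabla^2K_i[\xi]^2\,d\nu_i,$$

$$Z(w)=\sum_i\lambda_i(\nabla k_i\cdot\xi(1))^2+\sum_i\int\mu_i(\nabla Q_i\cdot w)^2\,dt+\sum_i\int(G_i\xi)^2\,d\nu_i.$$

Hessians are taken in the state and control. The equation $Z(w)=0$ says that $w$ is tangent to each constraint that carries a positive multiplier.

SECOND-ORDER ASSUMPTION. *There are multipliers satisfying (2.2) and constants $\alpha>0$, $M_0\ge0$ such that*

(i) $D(t,v):=H(x(t),v,p(t),t)-H(t)\ge\alpha|v-u(t)|^2$ *for all $v\in U$ and almost every $t$;*

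(ii) $\nabla_u^2(H+\mu\cdot Q)+2M_0\sum_i\mu_i\nabla Q_i\nabla Q_i^T\ge\alpha I$ *almost everywhere;*

(iii) $\Omega(w)>0$ *whenever $w\ne0$ and $Z(w)=0$.*

Throughout, $c$ is a generic constant independent of the mesh.

THEOREM 2.1. *Under the isolation and second-order assumptions, there is an integer $d$ such that, for every mesh,*

$$0\le V-\sup\{L(\varphi):\varphi\in\mathcal S_h^d\}\le ch^2.$$

*In particular, $V$ is the global minimum of (P) and is the supremum of $L$ over multipliers of degree $d$. Moreover, every feasible point of $(\mathrm P_h)$ with cost at most $V$, and hence every solution, satisfies*

$$\iint|(y,v)-z(t)|^2\,d\pi_t(y,v)\,dt\le ch^2.$$

Thus the mean of $\pi_t$ approximates $z$ in $\mathcal L^2$ with error $O(h)$.

THEOREM 2.2. *Under the second-order assumption alone, the conclusions of Theorem 2.1 hold with $d=2$ when $X(t)$ and $X_1$ are intersected with balls of sufficiently small fixed radius about $x(t)$ and $x(1)$.*

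The second-order assumption is in force throughout §§ 3–6.

## 3. Regularity.

Optimal controls are Lipschitz continuous when the active constraints are independent [7], [3]. No independence is available here, but a weaker property is enough.

LEMMA 3.1. *The control $u$ lies in $H^1(\mathcal T)$. For every increasing bi-Lipschitz bijection $\theta$ of $\mathcal T$,*

$$\int D(\theta^{-1}(\sigma),u(\sigma))\,d\sigma+\int s(\theta(t))\cdot d\nu(t)\le c\max_t|\theta(t)-t|^2,\tag{3.1}$$

*where $c$ is independent of $\theta$.*

*Proof.* Put $\eta=\theta-t$, $\Delta x=x\circ\theta-x$ and $\Delta u=u\circ\theta-u$. Changing variables in the integral of $f$, integrating by parts and using (2.2), we obtain

$$\int\theta'H(z(\theta),p(t),\theta)\,dt-\int H(t)\,dt=\int p\cdot(\Delta x)'\,dt=\int H_x\cdot\Delta x\,dt+\int G\Delta x\cdot d\nu.$$

Since $x$ is Lipschitz, Taylor's theorem gives

$$H(z(\theta),p(t),\theta)=H(t)+D(t,u(\theta))+H_x\cdot\Delta x+H_t\eta+O(\eta^2+|\eta||\Delta u|),$$

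and, $\nu_i$-almost everywhere,

$$G_i\Delta x=-s_i(\theta)-(K_i)_t\eta+O(\eta^2).$$

Insert these expansions and absorb $|\eta||\Delta u|$ by (i). The result is

$$\frac12\int\theta'D(t,u(\theta))\,dt+\int s(\theta)\cdot d\nu+\Lambda(\eta)\le-\int\eta'(H_x\cdot\Delta x+H_t\eta)\,dt+c\|\eta\|_\infty^2,\tag{3.2}$$

where

$$\Lambda(\eta)=\int(H\eta'+H_t\eta)\,dt+\int\eta K_t\cdot d\nu.$$

The first two terms of (3.2) are nonnegative, and $\Lambda$ is linear. Replacing $\eta$ by $\pm\varepsilon\eta$ makes the right side $O(\varepsilon^2)$, so $\Lambda(\eta)=0$.

Next take $\eta(t)=\min\{t/2,\varepsilon,(1-t)/2\}$. Then $\int|\eta'\eta|=\varepsilon^2$, and (3.2) yields

$$\int_{2\varepsilon}^{1-2\varepsilon}|u(t+\varepsilon)-u(t)|^2\,dt\le c\varepsilon^2.$$

Hence $u\in H^1$ and $x\in H^2$.

It remains to bound the integral on the right of (3.2) for general $\theta$. Let $\bar x(t)=(x(t),t)$ and $A=(H_x,H_t)$. We now know that $A$ has bounded variation. The function

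$$Y(t)=\int_t^{\theta(t)}(\bar x(\sigma)-\bar x(t))\,d\sigma$$

is $O(\eta^2)$, vanishes at $0$ and $1$, and satisfies

$$\eta'\Delta\bar x=Y'+\eta\bar x'-\Delta\bar x.$$

Now $\int A\cdot Y'\,dt=-\int Y\cdot dA=O(\|\eta\|_\infty^2)$, while

$$\int|\eta\bar x'-\Delta\bar x|\,dt\le2\|\eta\|_\infty^2\|x''\|_{\mathcal L^1}.$$

The substitution $\sigma=\theta(t)$ completes the proof. □

Henceforth $u$ is continuous, and (i) holds for every $t$ by one-sided continuity. On a mesh interval $J=(\tau,\tau']$ of length $h_J$, define

$$\rho=\frac{\nu(J)}{h_J},\qquad \hat D(t)=\frac{\tau'-t}{h_J}D(\tau,u(t))+\frac{t-\tau}{h_J}D(\tau',u(t)).$$

LEMMA 3.2. $\displaystyle\int_{\mathcal T}(\rho\cdot s+\hat D)\,dt\le ch^2.$

*Proof.* Fix $r\in(0,1)$ and put $\sigma_0=0$, $\sigma_j=t_{j-1}+r(t_j-t_{j-1})$. Let $\vartheta_\varepsilon$ be the continuous function that rises linearly from $\sigma_j$ to $\sigma_{j+1}$ on $[t_j,t_j+\varepsilon]$ for $0\le j<N$, rises from $\sigma_N$ to $1$ on $[1-\varepsilon,1]$, and is constant in between.

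Apply (3.1) to $\theta=\varepsilon t+(1-\varepsilon)\vartheta_\varepsilon$ and let $\varepsilon\downarrow0$. Then $\theta(t)\to\sigma_j$ on $(t_{j-1},t_j]\cap(0,1)$. Also $\theta^{-1}(\sigma)$ tends to $t_j$ from the right on $(\sigma_j,\sigma_{j+1})$, and to $1$ on $(\sigma_N,1)$. Therefore

$$\sum_j\Big[s(\sigma_j)\cdot\nu((t_{j-1},t_j])+\int_{t_{j-1}}^{\sigma_j}D(t_{j-1},u(t))\,dt+\int_{\sigma_j}^{t_j}D(t_j,u(t))\,dt\Big]\le ch^2.$$

Integrate with respect to $r$. □

## 4. Removing the constraints.

Choose an open ball containing every $X(t)$. On its boundary, $\max_iK_i$ has a positive lower bound, so nearly feasible trajectories stay inside. We may therefore multiply $e,f,F,K,k$ by a cutoff in $y$ that equals $1$ near the closed ball, without affecting either assumption. The sets $X(t)$ and $X_1$ keep their original meaning.

From now on write $\xi=y-x(t)$ and $w=v-u(t)$. The dynamics becomes

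$$\xi'=g(t,\xi,v):=F(x(t)+\xi,v,t)-x'(t).$$

The function $g$ is bounded and Lipschitz in $\xi$, and $|g|\le c(|\xi|+|w|)$.

Let $\Gamma$ be a smooth, convex, nondecreasing function with $\Gamma(r)=r+r^2$ for $r\ge-\frac14$ that is constant for $r\le-1$. Put $\Gamma_M(r)=\Gamma(Mr)/M$, acting componentwise on vectors. Then $\Gamma_M\ge-1/M$, $\Gamma_M(r)\le0$ for $r\le0$, and $\Gamma_M$ is nondecreasing in $M$. With $x=x(t)$ and $p=p(t)$, define

$$
\begin{aligned}
\mathcal H(t,\xi,v)&=H(x+\xi,v,p,t)-H(t)-H_x(t)\cdot\xi,\\
\ell(t,\xi,v)&=\mathcal H(t,\xi,v)+M|K(x+\xi,t)_+|^2,\\
b_i(t,\xi)&=\Gamma_M(K_i(x+\xi,t))-G_i(t)\xi,\\
E(\xi)&=\big[e+\lambda\cdot\Gamma_M(k)+M|k_+|^2\big](x(1)+\xi)-e(x(1))-p(1)\cdot\xi.
\end{aligned}
$$

By complementarity, $b_i(t,\xi)=O(|\xi|^2)$ for $\nu_i$-almost every $t$. For a trajectory with $\xi(0)=0$, integration by parts gives

$$
\begin{aligned}
I_M(v)&:=E(\xi(1))+\int\ell\,dt+\int b\cdot d\nu\\
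&=C(y,v)-V+\lambda\cdot\Gamma_M(k)+\int\Gamma_M(K)\cdot d\nu+M\Big(|k_+|^2+\int|K_+|^2dt\Big).
\end{aligned}\tag{4.1}
$$

Thus $I_M$ is an augmented Lagrangian, and it is nondecreasing in $M$.

The measure can be eliminated. Given $\varepsilon>0$, set

$$\gamma(t,\xi)=\int_{(t,1)}\big[b(\sigma,\xi)\cdot d\nu(\sigma)-\varepsilon|\xi|^2\,d|\nu|(\sigma)\big],\qquad\ell^\circ=\ell+\nabla\gamma\cdot g.$$

By Fubini's theorem, each trajectory with $\xi(0)=0$ satisfies

$$I_M(v)-\varepsilon\int|\xi|^2\,d|\nu|=E(\xi(1))+\int\ell^\circ\,dt.\tag{4.2}$$

LEMMA 4.1. *For each large $M$ and each sufficiently small $\varepsilon>0$, there exist $r>0$ and a Lipschitz symmetric matrix $P(t)$ such that $q=\frac12\xi^TP(t)\xi$ satisfies*

$$\ell^\circ+q_t+\nabla q\cdot g\ge2\varepsilon(|\xi|^2+|w|^2),\qquad E-q(1,\cdot)\ge2\varepsilon|\xi|^2\tag{4.3}$$

*for almost every $t$, all $|\xi|\le r$ and all $v\in U$.*

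*Proof.* Discard the nonnegative terms $M|K_+|^2$ and $M|k_+|^2$. Consider the terminal cost $E-3\varepsilon|\xi|^2$ and the integrand

$$\mathcal H+\mu\cdot\Gamma_M(Q(v))+\nabla\gamma\cdot g-3\varepsilon(|\xi|^2+|w|^2).$$

By (2.2), both vanish together with their gradients at $(\xi,w)=0$. By the calculation behind (4.2), their second variation is $\Omega+2MZ$ minus a form of norm $O(\varepsilon)$. Lemma A.1 and (ii) show that, for large $M$ and small $\varepsilon$, this form is coercive and its control Hessian is uniformly positive.

Let $P$ be given by Lemma A.2. The cubic Taylor remainders are bounded uniformly in $t$, and $\mu\cdot\Gamma_M(Q(v))\le0$ on $U$. Hence (4.3) holds when $|\xi|$ and $|w|$ are at most some $r'>0$.

If $|w|\ge r'$ and $|\xi|\le r$, the left side of the first inequality is at least $\alpha|w|^2-cr$, by (i). This suffices when $\varepsilon\le\alpha/4$ and $r$ is small. □

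LEMMA 4.2. *Under the isolation assumption, there exists $\varepsilon_1>0$ such that, for all large $M$, every trajectory with $\xi(0)=0$ satisfies*

$$I_M(v)\ge\varepsilon_1\|\xi\|_\infty^2.$$

*Proof.* Fix one choice of $M$, $\varepsilon$ and $r$ in Lemma 4.1. If $\|\xi\|_\infty\le r$, integration of (4.3) gives $I_M\ge2\varepsilon\int|w|^2dt$. Gronwall's inequality yields the desired bound for these trajectories, and it persists for larger $M$.

Suppose that for every large integer $j$ there is a trajectory with $\|\xi_j\|_\infty\ge r$ and $I_j<1/j$. Since $\Gamma_j\ge-1/j$ and $C$ is bounded, (4.1) gives

$$\limsup C(y_j,v_j)\le V,\qquad|k(y_j(1))_+|^2+\int|K(y_j,t)_+|^2dt\to0.$$

The $y_j$ are uniformly Lipschitz, so the constraint violations tend to zero uniformly. This contradicts isolation.

Hence, for some $j$, we have $I_j\ge1/j$ whenever $\|\xi\|_\infty\ge r$. Since $\|\xi\|_\infty$ is bounded and $I_M$ is monotone in $M$, the lemma follows. □

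## 5. Fundamental inequalities.

We now convert the growth of $I_M$ along trajectories into inequalities at each point of the state space. Fix $M$ so that Lemmas 4.1 and 4.2 apply. Let $B$ be a closed cube centered at $0$ whose interior contains every $X(t)-x(t)$.

THEOREM 5.1. *Under both assumptions, there exist $d$, $\varepsilon_0>0$ and a map $\omega:\mathcal T\to\mathcal P_d$, with $\omega(t,0)=0$ and $\nabla\omega(t,0)=0$, having the following properties. For every interval $J=(\tau,\tau']\subset\mathcal T$, every fixed $\xi\in B$ and every measurable $v:J\to U$,*

$$\|\omega(\tau')-\omega(\tau)\|\le c\,(\tau'-\tau+|\nu|(J)),\tag{5.1}$$

$$
\begin{aligned}
\omega(\tau',\xi)-\omega(\tau,\xi)&+\int_J(\ell+\nabla\omega\cdot g)\,dt+\int_Jb\cdot d\nu\\
&\ge\varepsilon_0\int_J(|\xi|^2+|w|^2)\,dt+\varepsilon_0|\xi|^2|\nu|(J),
\end{aligned}\tag{5.2}
$$

$$E(\xi)-\omega(1,\xi)\ge\varepsilon_0|\xi|^2.\tag{5.3}$$

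*Without the isolation assumption, the same holds with $d=2$ on a sufficiently small cube $B$.*

*Proof.* Choose $\varepsilon$ so small that Lemma 4.1 applies and $\varepsilon(2+|\nu|(\mathcal T))\le\varepsilon_1/2$.

*Step 1. A global function.* Let

$$\psi(t,\xi_0)=\inf\Big\{E(\xi(1))-\varepsilon|\xi(1)|^2+\int_t^1(\ell^\circ-\varepsilon|\xi|^2)\,d\sigma\Big\},$$

where the infimum is over trajectories with $\xi(t)=\xi_0$ and controls in $U$. There are no state constraints, so $\psi$ is locally Lipschitz. The data are right continuous in $t$. Hence dynamic programming with constant controls gives, at each point of differentiability,

$$\ell^\circ+\psi_t+\nabla\psi\cdot g\ge\varepsilon|\xi|^2\qquad\forall v\in U.\tag{5.4}$$

The control $u$ shows that $\psi(t,0)\le0$. We claim that, for some $r_1\in(0,r)$,

$$\psi(t,\xi_0)\ge q(t,\xi_0)\qquad\text{when }|\xi_0|\le r_1.\tag{5.5}$$

If a trajectory from $(t,\xi_0)$ stays in the ball of radius $r$, its cost is at least $q(t,\xi_0)$ by (4.3). Suppose that it leaves this ball. The trajectory from $(t,0)$ with the same control lies within $cr_1$ of it, and so reaches radius $r/2$ when $r_1$ is small. Extend this second trajectory to $[0,t]$ by $(0,u)$, at no cost. By (4.2) and Lemma 4.2, its cost is at least $\varepsilon_1r^2/8$. The first trajectory therefore costs at least $\varepsilon_1r^2/8-cr_1$, which exceeds $q(t,\xi_0)$ for small $r_1$. This proves (5.5).

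*Step 2. Gluing.* Let $q_1=q-\eta|\xi|^2$. For small $\eta>0$, $q_1$ satisfies (4.3) with $\varepsilon$ in place of $2\varepsilon$. By Step 1,

$$\eta|\xi|^2\le\psi-q_1\le c|\xi|\qquad\text{for }|\xi|\le r_1.$$

Put $\delta=\eta r_1^2/8$, and choose $r_2\in(0,r_1/2)$ with $cr_2\le\delta/2$.

Mollify $\psi$ in $\xi$ to obtain $\psi_1$. Since $\ell^\circ$ and $g$ are locally Lipschitz in $\xi$, a small mollification radius ensures that, on $B$, $|\psi_1-\psi|\le\delta/2$ and $\psi_1$ satisfies (5.4) with right side $\varepsilon|\xi|^2-\varepsilon r_2^2/2$. Consequently

$$\psi_1-q_1\le\delta\ \text{ for }|\xi|\le r_2,\qquad\psi_1-q_1\ge3\delta\ \text{ for }\tfrac34r_1\le|\xi|\le r_1.$$

Take a smooth $\chi$ with $0\le\chi'\le1$, $\chi(\zeta)=0$ for $\zeta\le\delta$, and $\chi(\zeta)=\zeta-2\delta$ for $\zeta\ge3\delta$. Define

$$\omega_1=\begin{cases}q_1+\chi(\psi_1-q_1)&\text{if }|\xi|\le r_1,\\ \psi_1-2\delta&\text{if }|\xi|\ge\frac34r_1.\end{cases}$$

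The two formulas agree where both apply. The map $\omega_1$ is Lipschitz from $\mathcal T$ to $C^3(B)$, and it equals $q_1$ for $|\xi|\le r_2$.

The derivative of $\omega_1$ in $(t,\xi)$ is a convex combination of those of $q_1$ and $\psi_1$. The weight of $\psi_1$ vanishes unless $|\xi|\ge r_2$, and there $\varepsilon|\xi|^2/2$ dominates a fixed multiple of $|\xi|^2+|w|^2$, because $U$ is bounded. Hence, for some $\varepsilon'>0$,

$$\ell^\circ+(\omega_1)_t+\nabla\omega_1\cdot g\ge\varepsilon'(|\xi|^2+|w|^2)\tag{5.6}$$

on $B\times U$ for almost every $t$.

Since $\chi(\zeta)\le(\zeta-\delta)_+$, we also have $\omega_1\le\psi$. In particular, $E-\omega_1(1,\cdot)\ge\varepsilon|\xi|^2$. Integrating (5.6) over $J$ and recalling the definition of $\gamma$, we see that $\omega=\omega_1+\gamma$ satisfies (5.1)–(5.3), with the $C^3(B)$ norm in (5.1).

*Step 3. Polynomials.* Tensor Bernstein polynomials converge in $C^2(B)$ for each function in $C^2(B)$. The convergence is uniform on the unit ball of $C^3(B)$, which is precompact in $C^2(B)$.

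Given $\kappa>0$, take a Bernstein operator of high degree and subtract from its output the first-order Taylor polynomial at $0$. We obtain a linear map $\Pi$ into some $\mathcal P_d$ such that

$$|(\Pi\zeta-\zeta)(\xi)|+|\xi|\,|\nabla(\Pi\zeta-\zeta)(\xi)|\le\kappa\|\zeta\|_{C^3}|\xi|^2\tag{5.7}$$

on $B$ whenever $\zeta(0)=0$ and $\nabla\zeta(0)=0$.

Apply (5.7) to $\omega(t)$ and to $\omega(\tau')-\omega(\tau)$. Since $|g|\le c(|\xi|+|w|)$, replacing $\omega$ by $\Pi\omega$ changes the left sides of (5.2) and (5.3) by at most $c\kappa$ times the right sides. A small $\kappa$ proves the first assertion.

For the last assertion, omit Steps 1 and 2 and use $\omega=q+\gamma$. On a small cube, the second-order Taylor polynomial satisfies (5.7). □

The degree depends only on $\kappa$, and no mesh has entered the argument so far.

## 6. Error estimates.

For a multiplier $\varphi$, write

$$\Delta_\varphi=R_\varphi(t,y,v)-R_\varphi(t,z(t)).$$

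If $\bar\varphi$ is another multiplier of degree $d$, then on $X(t)\times U$,

$$|\Delta_\varphi-\Delta_{\bar\varphi}|\le c\,(\|\varphi-\bar\varphi\|+\|\varphi_t-\bar\varphi_t\|)(|\xi|+|w|).\tag{6.1}$$

Theorems 2.1 and 2.2 rest on the following lemma. For Theorem 2.2, $X(t)$ and $X_1$ denote the reduced sets.

LEMMA 6.1. *Let $d$ be given by Theorem 5.1. There is $\varepsilon_2>0$ such that, for small $h$, there exist $\varphi_h\in\mathcal S_h^d$ and $\beta\ge0$ with the following properties: $\int\beta\,dt\le ch^2$, the point $x(1)$ minimizes $e-\varphi_h(1,\cdot)$ over $X_1$, and*

$$\Delta_{\varphi_h}\ge\varepsilon_2(|\xi|^2+|w|^2)-\beta(t)\tag{6.2}$$

*on $X(t)\times U$ for almost every $t$.*

*Proof. Step 1. The multiplier.* Let $\hat p$ and $\hat\omega$ be the piecewise linear interpolants in $t$ of $p$ and $\omega$, and let $\hat H_x=H_x(z(t),\hat p(t),t)$. Define $\tilde p$ by

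$$\tilde p(0)=p(0),\qquad\tilde p'=-\hat H_x-G^T\rho+c_0,$$

where the constant vector $c_0$ makes $\tilde p(1)=p(1)$.

By (2.2) and the Lipschitz continuity of $G$, the function $\tilde p'-c_0-\hat p'$ is bounded independently of the mesh. Its integral over a mesh interval $J$ is at most $ch_J(h_J+|\nu|(J))$ in norm. Summing over the intervals gives

$$|c_0|+\|\tilde p-\hat p\|_\infty\le ch.\tag{6.3}$$

Set

$$\tilde\varphi(t,y)=\tilde p(t)\cdot\xi+\hat\omega(t,\xi),\qquad\xi=y-x(t).$$

Let $\varphi_h(0)=\tilde\varphi(0)$, and let $(\varphi_h)_t$ be the $\mathcal L^2$ projection of $\tilde\varphi_t$ onto functions that are linear in $t$ on each mesh interval. Then $\varphi_h\in\mathcal S_h^d$ and $\varphi_h(1)=\tilde\varphi(1)$. For $y\in X_1$ we have $E(\xi)\le e(y)-e(x(1))-p(1)\cdot\xi$, so (5.3) gives the assertion about $x(1)$.

*Step 2. The projection error.* We have

$$\tilde\varphi_t=\tilde p'\cdot\xi-\tilde p\cdot x'+\hat\omega_t(t,\xi)-\nabla\hat\omega(t,\xi)\cdot x'.$$

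By Lemma 3.1, (5.1) and (6.3), each coefficient of this polynomial in $y$ is, on $J$, a finite sum of terms of three kinds:

- a bounded linear function of $t$ times a fixed $H^1$ function;
- a constant of size $O(1/h_J)$ times a fixed $H^2$ function;
- a function of size $O(h)$.

Approximate the $H^1$ factors by constants and the $H^2$ factors by linear functions. This yields

$$\|\varphi_h-\tilde\varphi\|_{H^1(\mathcal T;\mathcal P_d)}\le ch.$$

By (6.1) and Young's inequality, it suffices to prove (6.2) for $\tilde\varphi$.

*Step 3. The state constraint.* Let $\Psi=\mathcal H+\nabla\omega\cdot g$, and let $\hat\Psi$ be the same expression with $\hat p$ and $\hat\omega$ in place of $p$ and $\omega$. Direct calculation and (6.3) give

$$\Delta_{\tilde\varphi}\ge\hat\Psi+\hat\omega_t-\rho\cdot G(t)\xi-ch(|\xi|+|w|).\tag{6.4}$$

Fix $t\in J$ and $y\in X(t)$. Put

$$\bar b=h_J^{-1}\int_Jb(\sigma,\xi)\cdot d\nu(\sigma),\qquad\rho_0=|\nu|(J)/h_J.$$

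Since $\Gamma_M(K(y,t))\le0$, we have $-G_i(t)\xi\ge b_i(t,\xi)$. The value and gradient of $b_i(t,\cdot)$ at $0$ are $O(s_i(t))$, and they vanish at $\nu_i$-almost every time. Its Hessian is Lipschitz in $t$. Therefore

$$-\rho\cdot G(t)\xi\ge\bar b-c\,\rho\cdot s(t)-ch\rho_0|\xi|^2.\tag{6.5}$$

*Step 4. The remaining terms.* Let $o_J$ be $h_J$ plus the oscillation of $u$ on $J$. We show that, for some $\varepsilon_3>0$,

$$\hat\Psi+\hat\omega_t+\bar b\ge\varepsilon_3\big((1+\rho_0)|\xi|^2+|w|^2\big)-co_J^2-\hat D(t).\tag{6.6}$$

First suppose that $\rho_0\ge\rho_*$, where $\rho_*$ is chosen below. Taking $v(\sigma)=u(\sigma)$ in (5.2) makes the integrand $O(|\xi|^2)$, so

$$\hat\omega_t+\bar b\ge(\varepsilon_0\rho_0-c)|\xi|^2.$$

Also, $\hat\Psi(t,\xi,v)\ge\hat\Psi(t,0,v)-c|\xi|(|\xi|+|w|)$. The quantity $\hat\Psi(t,0,v)$ is a convex combination, over the two ends $\sigma$ of $J$ and with the weights defining $\hat D$, of

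$$
\begin{aligned}
H(x(t),v,p(\sigma),t)-H(z(t),p(\sigma),t)&\ge D(\sigma,v)-D(\sigma,u(t))-ch_J|w|\\
&\ge\tfrac\alpha4|w|^2-co_J^2-D(\sigma,u(t)).
\end{aligned}
$$

The left side of (6.6) is therefore at least

$$(\varepsilon_0\rho_0-c)|\xi|^2+\tfrac\alpha8|w|^2-co_J^2-\hat D(t).$$

Fixing $\rho_*$ large proves (6.6) in this case.

Now suppose that $\rho_0<\rho_*$. Then $p$ and $\omega$ vary by $O(h_J)$ on the closure of $J$. For $\sigma\in J$, the gradients in $(\xi,v)$ of $\Psi(\sigma,\cdot,\cdot)$ and $\hat\Psi(t,\cdot,\cdot)$ thus differ by $O(o_J)$. At $(0,u(t))$, their values differ by

$$D(\sigma,u(t))\le D(\sigma,u(t))+D(t,u(\sigma))\le ch_J|u(t)-u(\sigma)|\le co_J^2.$$

Moreover, $|K(x(\sigma)+\xi,\sigma)_+|\le ch_J$ because $y\in X(t)$. Hence

$$(\ell+\nabla\omega\cdot g)(\sigma,\xi,v)\le\hat\Psi(t,\xi,v)+co_J(|\xi|+|w|)+co_J^2.$$

Insert this in (5.2) with constant $v$ and divide by $h_J$. Since $|v-u(\sigma)|^2\ge\frac12|w|^2-o_J^2$, Young's inequality gives (6.6).

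Finally, combine (6.4)–(6.6). For small $h$, the last term of (6.5) is absorbed. We obtain (6.2) for $\tilde\varphi$ with

$$\beta=c\,(h^2+o_J^2+\rho\cdot s+\hat D).$$

Since $u\in H^1$, we have $\sum_Jh_Jo_J^2\le ch^2$. Lemma 3.2 bounds the other two terms. □

Now let us prove Theorems 2.1 and 2.2. When $h$ is bounded away from zero, the estimates hold after enlarging $c$. For small $h$, apply (2.1) to $z$ and $\varphi_h$. Lemma 6.1 gives

$$V-L(\varphi_h)\le\int\beta\,dt\le ch^2.$$

If $\pi$ is feasible in $(\mathrm P_h)$, then (2.1) holds for $\varphi_h$ after averaging with respect to $\pi$. Subtracting the identity for $z$, we find that the cost of $\pi$ is at least

$$V+\varepsilon_2\iint|(y,v)-z(t)|^2\,d\pi_t\,dt-ch^2.$$

The Dirac measures along $z$ are feasible and cost $V$, so solutions of $(\mathrm P_h)$ cost at most $V$. □

Higher orders are available when the constraints are inactive.

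COROLLARY 6.2. *In addition to both assumptions, suppose that all constraints hold strictly along $z$. Then, for some $d$, $L$ attains the value $V$ at a multiplier $\bar\varphi$ that is infinitely differentiable in $t$, and analytic if the data are analytic. Every multiplier $\varphi$ of degree $d$ satisfies*

$$V-L(\varphi)\le c\|\varphi-\bar\varphi\|_{H^1}^2.$$

Thus elements of degree $j$ in time give error $O(h^{2j})$. For analytic data, polynomials of degree $j$ in time give an error that decreases geometrically in $j$.

*Proof.* Here $\nu$, $\lambda$ and $\mu$ vanish. Since $H_u=0$ and $H_{uu}\ge\alpha I$, the functions $z$ and $p$ inherit the smoothness or analyticity of the data. The map $\omega$ is Lipschitz, and (5.2) becomes

$$\omega_t+\ell+\nabla\omega\cdot g\ge\varepsilon_0(|\xi|^2+|w|^2).\tag{6.7}$$

Replace $\omega(t)$ by its mean over $[(1-\delta)t,(1-\delta)t+\delta]$, which is continuously differentiable in $t$. To check that (6.7) survives, compare $\ell+\nabla\omega\cdot g$ at $t$ and at a time in this interval.

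If $|w|$ is less than the distance from $u(\mathcal T)$ to the complement of $U$, compare at equal $w$. Apart from the penalty, both functions have zero value and gradient at $(\xi,w)=0$ and uniformly close Hessians. The penalty vanishes for small $\xi$. For larger $|w|$, compare at equal $v$. In both cases the difference is $o(1)(|\xi|^2+|w|^2)$ as $\delta\to0$.

Hence (6.7) and (5.3) persist with a smaller $\varepsilon_0$. They also persist after a $C^1$ approximation of the coefficients by polynomials in $t$.

Now $\bar\varphi=p\cdot\xi+\omega(t,\xi)$ satisfies $\Delta_{\bar\varphi}\ge\varepsilon_0(|\xi|^2+|w|^2)$ on $X(t)\times U$. Relation (6.1), its analogue at $t=1$, and Young's inequality complete the proof. □

## 7. Generic problems.

For an important class, neither assumption needs to be checked. The proof adapts familiar arguments on uniqueness and conjugate points; compare [5].

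THEOREM 7.1. *Let $U=[-1,1]^m$. Suppose that $F$ is affine in $v$, $|F|\le c(1+|y|)$ for $v\in U$, and $f_{vv}$ is positive definite. Let $X(t)=X_1$ be a ball whose interior contains all trajectories from $a$. Add*

$$\zeta_1\cdot y(1)+\int\zeta_2\cdot v\,dt$$

*to the cost. For almost every $(a,\zeta_1,\zeta_2)\in R^{2n+m}$, the resulting problem has a solution satisfying both assumptions, so Theorem 2.1 applies.*

*Proof.* A solution exists [6]. It satisfies (2.2) with $\nu=0$ and $\lambda=0$, and strong convexity gives (i) and (ii). The minimizer of $H$ over $U$ is locally Lipschitz in $(y,p,\zeta_2)$. Hence extremals form a locally bi-Lipschitz flow on $\mathcal T$, and each is determined by its terminal data $(x(1),p(1),\zeta_2)$.

Fix $(y,p,t)$. The vectors $\zeta_2$ for which some control bound is active with zero multiplier lie in finitely many smooth images of sets of dimension $m-1$. By Fubini's theorem and the flow, almost all terminal data give strict complementarity at almost every $t$. The map

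$$(x(1),p(1),\zeta_2)\mapsto\big(x(0),\ p(1)-\nabla e(x(1)),\ \zeta_2\big)=(a,\zeta_1,\zeta_2)$$

is locally Lipschitz and so carries null sets to null sets. Thus, for almost all parameters, every extremal is strictly complementary almost everywhere.

The optimal cost $V$ is continuous in the parameters and concave in $\zeta_1$. By Alexandrov's theorem, for almost all parameters and all small $\eta$,

$$V(\zeta_1+\eta)\ge V(\zeta_1)+\eta\cdot\nabla V(\zeta_1)-c|\eta|^2.$$

Each trajectory satisfies $C(y,v)+\eta\cdot y(1)\ge V(\zeta_1+\eta)$. Taking $\eta$ to be a small multiple of $\nabla V-y(1)$ gives

$$C(y,v)\ge V+\kappa|y(1)-\nabla V|^2\tag{7.1}$$

for some $\kappa>0$. All solutions therefore have the same terminal data. The solution is unique, and isolation follows.

By strict complementarity, $Z(w)=0$ means that $w_i(t)=0$ wherever $|u_i(t)|=1$. Bounded $w$ such that $u\pm\varepsilon w$ is admissible for small $\varepsilon$ are dense in this subspace. Expanding (7.1) in these directions gives $\Omega(w)\ge2\kappa|\xi(1)|^2$ throughout the subspace.

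If $\Omega(w)=0$, then $\xi(1)=0$ and $w$ minimizes $\Omega$ on the subspace. The costate $\varpi$ of this quadratic problem satisfies

$$\varpi'=-(H_{xx}\xi+H_{xu}w+F_x^T\varpi),\qquad\varpi(1)=\nabla^2e\,\xi(1)=0,$$

and the free components of $H_{ux}\xi+H_{uu}w+F_u^T\varpi$ vanish. Thus $|w|\le c(|\xi|+|\varpi|)$. Gronwall's inequality, applied backward from $t=1$, gives $w=0$. This proves (iii). □

## 8. A gap at every degree.

At a touch point of a second-order state constraint, the sharp conditions for local optimality contain a curvature term that is absent from $\Omega$; see [4]. The next example shows that polynomial multipliers cannot exploit this term.

THEOREM 8.1. *There is a problem with polynomial data whose solution satisfies the isolation assumption, conditions (i) and (ii), and*

$$C(y,v)\ge V+\kappa\|v-u\|_{\mathcal L^2}^2$$

*for some $\kappa>0$ and all feasible $(y,v)$, but for which the supremum of $L$ over multipliers of degree $d$ is less than $V$ for every $d$.*

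*Proof.* Let $\tau=\frac12$. Choose a polynomial $r$ such that $u=r+50(\tau-t)_+$ takes values in $[1,2]$. Define $x$ by $x_1'=x_2$, $x_2'=u$, $x(\tau)=0$. Then $x_1\ge\frac12(t-\tau)^2$. Consider

$$
\begin{aligned}
&\text{minimize}\quad\int_0^1(v-r)^2\,dt-\tfrac74\,(y_2(1)-x_2(1))^2\\
&\text{subject to}\quad y_1'=y_2,\quad y_2'=v,\quad y(0)=x(0),\quad|v|\le3,\quad y_1\ge0,
\end{aligned}
$$

with $y$ also confined to a large inactive ball. Conditions (2.2), (i) and (ii) hold with a multiplier of mass $100$ at $\tau$.

Put $\zeta=y_2(\tau)=\int_0^\tau w\,dt$ and $\Delta=\int_\tau^1w\,dt$. Expanding the cost,

$$C(y,v)-V=100\,y_1(\tau)+\int_0^1w^2\,dt-\tfrac74(\zeta+\Delta)^2.$$

Since $|w|\le5$, we have $|\zeta|/5\le\frac12$. The inequalities $y_1(\tau-\zeta/5)\ge0$ and $y_1''\le3$ give $y_1(\tau)\ge\frac7{50}\zeta^2$. Also $\int w^2\ge2\zeta^2+2\Delta^2$. The form

$$16\zeta^2+2\Delta^2-\tfrac74(\zeta+\Delta)^2$$

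is positive definite, which proves quadratic growth. Uniqueness and isolation follow.

Suppose that $L(\varphi^j)\to V$ for multipliers of a fixed degree $d$. Adding a function of $t$ leaves $L$ unchanged, so we may arrange that all minima in the definition of $L(\varphi^j)$ are zero. Integrating $R_{\varphi^j}\ge0$ along feasible arcs gives

$$\varphi^j(\tau,y(\tau))\ge L(\varphi^j)-V-100\,y_1(\tau)-\int_0^\tau w^2\,dt\tag{8.1}$$

for arcs on $[0,\tau]$ starting at $x(0)$, and

$$\varphi^j(\tau,y(\tau))\le\int_\tau^1w^2\,dt-\tfrac74\,\xi_2(1)^2\tag{8.2}$$

for arcs on $[\tau,1]$.

Take $\xi_1(t)=4t^2(\zeta(t-\tau)+\eta)$, where $\zeta$ and $\eta$ are now small parameters. This trajectory is feasible on $\mathcal T$ when $\eta\ge2\zeta^2$, and its state at $\tau$ is $(\eta,\zeta+4\eta)$. These states cover an open set, on which (8.1) and (8.2) bound $\varphi^j(\tau,\cdot)$. A subsequence therefore converges to a polynomial $\Phi$.

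With $\eta=2\zeta^2$, the two inequalities give $\Phi(2\zeta^2,\zeta+8\zeta^2)=O(\zeta^2)$ for both signs of $\zeta$. Hence

$$\Phi(0,\zeta)=\Phi_2\zeta^2+O(\zeta^3)$$

for some constant $\Phi_2$.

For small $\zeta<0$, the arc with $\eta=0$ is feasible on $[0,\tau]$, ends at $(0,\zeta)$, and has $\int_0^\tau w^2=8\zeta^2$. By (8.1), $\Phi_2\ge-8$.

For small $\zeta>0$, the arc starting at $(0,\zeta)$ with $w=14\zeta$ is feasible on $[\tau,1]$. The right side of (8.2) is $98\zeta^2-112\zeta^2$, so $\Phi_2\le-14$. This is a contradiction. □

## Appendix. Quadratic forms.

The two lemmas below are classical; see [9] and [20]. Proofs are included for completeness.

LEMMA A.1. *Under (ii) and (iii), $\Omega+2MZ$ is coercive on $\mathcal L^2$ for large $M$.*

*Proof.* Otherwise there are unit vectors $w_j$ with $\Omega(w_j)+2jZ(w_j)\le1/j$. We may assume that $w_j$ converges weakly to $w$, so that $\xi_j$ converges uniformly. Since $Z(w_j)\to0$, we have $Z(w)=0$.

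By (ii), $\Omega+2M_0Z$ is weakly lower semicontinuous. Thus $\Omega(w)\le0$, and $w=0$ by (iii). But then $\xi_j\to0$, and (ii) gives $\liminf(\Omega+2M_0Z)(w_j)\ge\alpha$, a contradiction. □

LEMMA A.2. *Let $W(t)$ be a bounded measurable quadratic form in $(\xi,w)$ whose $w$-block is uniformly positive definite. Suppose that*

$$\xi(1)^TW_1\xi(1)+\int_0^1W(t)[\xi,w]^2\,dt$$

*is coercive in $w\in\mathcal L^2$, where $\xi'=F_x\xi+F_uw$ and $\xi(0)=0$. Then there is a Lipschitz symmetric $P$ with $P(1)=W_1$ such that, for almost every $t$ and all $(\xi,w)$,*

$$W(t)[\xi,w]^2+\xi^TP'\xi+2\xi^TP(F_x\xi+F_uw)\ge0.$$

*Proof.* Solve backward the Riccati equation stating that the minimum of the left side over $w$ is zero. Wherever the solution exists, $\xi_0^TP(t)\xi_0$ is the minimum of the form on $[t,1]$ subject to $\xi(t)=\xi_0$.

Taking $w=0$ bounds this minimum above by $c|\xi_0|^2$. Extension by zero shows that the form on $[t,1]$ with $\xi(t)=0$ is coercive uniformly in $t$, which bounds the minimum below by $-c|\xi_0|^2$. Hence $P$ stays bounded and exists on all of $\mathcal T$. □
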